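\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CMI}{\mathsf{CMI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\sz}{\tilde z}
\newcommand{\sZ}{\tilde Z}

\title{Measurable Proper Learners Need\\ Exponential Conditional Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinke and Zakynthinou proved that every class of VC dimension $d$ has an empirical risk minimizer whose conditional mutual information (CMI) on $n$ examples is at most $d\log n+2$. Their minimizer breaks ties with a well-ordering. We show that it cannot be made measurable. For every $n$ we construct a Borel class of VC dimension $O(\log n)$ on which every measurable empirical risk minimizer has CMI $n\log 2$, the largest value possible. The same class shows that their theorem is not provable if the axiom of choice is weakened to dependent choice.

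The gap survives randomization, approximation, and unlimited data. Measurable proper learners with vanishing error can require CMI $2^{\Omega(d)}$, which refutes the agnostic conjecture of Steinke and Zakynthinou for measurable algorithms. For excess error $\alpha$ and $d\ge 3\log_2(1/\alpha)$, the optimal worst-case CMI of a measurable proper learner is $\min\{n,d/\alpha\}$, up to factors of $\log(1/\alpha)$.
\end{abstract}

\tableofcontents

\section{Introduction}

If a hypothesis class is simple, can we select a good hypothesis from it without giving away the training data? For mutual information the answer is no, already for thresholds on the line \cite{BMNSY18}. Steinke and Zakynthinou \cite{SZ20} showed that for \emph{conditional} mutual information the answer is yes, for every class of finite VC dimension. This is the result that places VC theory inside their framework, and it is a principal reason to prefer CMI to mutual information.

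Their learner fixes a well-ordering of the class and returns the first hypothesis of least empirical error. This need not be a measurable function of the data. One might expect the well-ordering to be a convenience, which a measurable selection theorem could replace for any reasonably presented class. We show that it is essential. For measurable proper learners, the dependence of CMI on the VC dimension is at least exponential.

\subsection{Background: CMI and VC Dimension}

Let $\Z=\X\times\{0,1\}$, and let $\HH=\{h_w:w\in\W\}$ be a class of functions $\X\to\{0,1\}$. We write $\ell(w,z)$ for the empirical 0-1 loss of $h_w$ on $z\in\Z^n$ and $\ell(w,\D)$ for its population loss. A sample or distribution is \emph{realizable} if some hypothesis has loss zero on it. A \emph{proper learner} is a possibly randomized map $A:\Z^n\to\W$. It is an \emph{empirical risk minimizer} (ERM) if its output always minimizes $\ell(\cdot,z)$.

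A supersample $\sz\in\Z^{n\times2}$ consists of $n$ rows of two examples. A uniformly random $S\in\{0,1\}^n$ selects one example from each row, giving $\sz_S\in\Z^n$. Following \cite{SZ20}, define
\[
\CMI(A)=\sup_{\sz} I(A(\sz_S);S),\qquad \CMI_\D(A)=I(A(\sZ_S);S\mid\sZ)\quad\text{for }\sZ\gets\D^{n\times2}.
\]
Logarithms are natural unless a base is shown. Both quantities are at most $n\log2$.

\begin{theorem}[{\cite[Thm.~4.12]{SZ20}}]\label{thm:sz}
Every class of VC dimension $d$ has an ERM $A$ with $\CMI(A)\le d\log n+2$.
\end{theorem}

Their \emph{agnostic conjecture} \cite[Conj.~4.18]{SZ20} asserts that, for an absolute constant $c$, every such class has a proper learner with $\CMI(A)\le cd$ and expected excess empirical loss at most $c\sqrt{d/n}$ on every sample.

\subsection{Our Contributions: Lower Bounds for Measurable Learners}

We work under the usual regularity assumptions.

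\begin{definition}
The class $\HH$ is \emph{Borel} if $\X$ and $\W$ are standard Borel spaces, $(w,x)\mapsto h_w(x)$ is Borel, and distinct parameters give distinct functions. A proper learner is \emph{measurable} if it is universally measurable as a map from $\Z^n$ to the Borel probability measures on $\W$.
\end{definition}

Any Borel function of the data and a random seed is a measurable learner. Every Borel class has a measurable ERM (Lemma~\ref{lem:upper}), and the classical VC bounds apply to Borel classes \cite{Dudley99}. So there is no obstacle to learning the classes below.

\subsubsection{Exact Minimizers}

\begin{theorem}\label{thm:erm}
For every $n$ there is a Borel class of VC dimension at most $2\log_2(3n+3)$ such that every measurable ERM on $n$ examples, randomized or deterministic, has $\CMI(A)=n\log2$.
\end{theorem}

On this class, Theorem~\ref{thm:sz} gives an ERM with CMI $O(\log^2n)$. Yet for each measurable ERM there is a realizable supersample on which its output identifies every training example. Theorem~\ref{thm:sz} therefore depends on non-measurable choices, and we can make this dependence formal. Let DC denote the axiom of dependent choice.

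\begin{theorem}\label{thm:choice}
If ZF is consistent, then neither Theorem~\ref{thm:sz} nor the agnostic conjecture is provable in ZF${}+{}$DC.
\end{theorem}

\subsubsection{Approximate Minimizers}

Theorem~\ref{thm:erm} is the case $k=n$, $r=1$, $\alpha=0$ of our main result.

\begin{theorem}\label{thm:main}
For all $k,r\ge1$ there is a Borel class $\HH_{k,r}$ of VC dimension at most $2r\log_2(3k+3)$ such that the following holds for every $n$, every $\alpha\ge0$, and every measurable proper learner $A$ on $n$ examples.
\begin{itemize}
\item[(i)] If $n\ge rk$ and $\E[\ell(A(z),z)]\le\alpha$ for every realizable $z$, then
\[\CMI(A)\ge(1-2\alpha k)\,rk\log2.\]
\item[(ii)] If $\E_{Z\gets\D^n}[\ell(A(Z),\D)]\le\alpha$ for every finitely supported realizable $\D$, then, with the supremum over those distributions,
\[\sup_\D\CMI_\D(A)\ge(1-\alpha k)\,rk\log2.\]
\end{itemize}
\end{theorem}

The class does not depend on $n$, and the bounds do not decay as $n$ grows. Taking $r=1$ and $k=\lfloor2^{d/2}/3\rfloor-1$ gives the following.

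\begin{corollary}\label{cor:exp}
For every $d\ge6$ there is a Borel class of VC dimension at most $d$ with the following property. If $A_1,A_2,\dots$ are measurable proper learners whose worst expected empirical loss on realizable samples tends to zero, then
\[\liminf_{n\to\infty}\CMI(A_n)\ge(2^{d/2}/3-2)\log2.\]
In particular, the agnostic conjecture is false for measurable learners, even if $cd$ is replaced by any polynomial in $d$ and $c\sqrt{d/n}$ by any vanishing error.
\end{corollary}

The lower bound is nearly tight as a function of the error.

\begin{theorem}\label{thm:tradeoff}
Let $0<\alpha\le1/4$ and $d\ge3\log_2(1/\alpha)$. Consider the least CMI of a measurable proper learner on $n$ examples with expected excess empirical loss at most $\alpha$ on every sample. Its supremum over Borel classes of VC dimension at most $d$ lies between
\[
\Omega\left(\min\left\{n,\frac{d}{\alpha\log(1/\alpha)}\right\}\right)
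\qquad\text{and}\qquad
O\left(\min\left\{n,\frac{d\log(1/\alpha)}{\alpha}\right\}\right).
\]
\end{theorem}

The upper bound would hold even if the learner published a subsample of that size. So, up to logarithms, measurable proper learners cannot hide any of the data they need. In contrast, the well-ordered ERM run on a random subsample of size $O(d/\alpha^2)$ has CMI $O(d\log(1/\alpha))$, by the counting argument of \cite[Lem.~4.14]{SZ20}.

The loss carries over to generalization bounds. Expected population loss is at most twice the expected empirical loss plus $3\,\CMI_\D(A)/n$ \cite[Thm.~5.8]{SZ20}. Suppose this bound is at most $\varepsilon$ for a measurable proper learner of $\HH_{k,1}$, for all realizable $\D$. Part (ii) gives $\varepsilon\ge3(1-\varepsilon k)k\log2/n$. With $k=\lceil\sqrt n\rceil$ this forces $\varepsilon=\Omega(1/\sqrt n)$, although every measurable ERM for this class has expected loss $O(\log^2n/n)$.

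\subsubsection{The Construction}

The instances will be the vertices of a chordal graph, each with one of $k$ types. The supersample lies in one maximal clique $Q$, and a hypothesis is named by another clique $T$. Call a vertex of $Q$ \emph{exposed} if it can be reached from $T$ without passing through the rest of $Q$. Anyone who knows $Q$ and the output can find the exposed vertices. The proof has three steps.

First, on any chordal graph we define a class in which a hypothesis errs on all vertices of some type in $Q$ unless it exposes a vertex of every type. Second, we show that this class has VC dimension $O(\log k)$, because one of $k+1$ states summarizes everything a hypothesis transmits across a clique. Third, we construct a chordal graph with a random maximal clique $Q$ in which any one vertex can be replaced in infinitely many measure-preserving ways. A fixed output exposes at most one of the replacements. As in Vitali's argument, a measurable learner therefore almost never exposes a vertex that it did not see. An accurate output thus points to $k$ vertices, all of which must be training examples.

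\subsection{Related Work, Limitations, \& Further Work}

\paragraph{CMI of VC Classes}
Haghifam, Dziugaite, Moran, and Roy \cite{HDMR20,HDMR21} showed that no function of $d$ alone bounds the CMI of proper learners with empirical loss $O(d/n)$ on realizable samples. This refuted the realizable conjectures of \cite{SZ20}, and it is the closest earlier lower bound. It comes from the logarithmic gap between proper and improper sample complexity, and it says nothing at error $\sqrt{d/n}$. Like any lower bound for unrestricted learners, it cannot exceed $d\log n+2$. Gr\"unwald, Steinke, and Zakynthinou \cite{GSZ21} used the same kind of ERM as in Theorem~\ref{thm:sz} to bring general VC classes within conditional PAC-Bayesian bounds. Hanneke and Wang \cite{HW26} gave an improper learner with \emph{evaluated} CMI $O(d)$ and empirical loss $O(d/n)$ in the realizable case.

\paragraph{Measurability \& Set Theory}
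Without regularity assumptions, an ERM for a class of VC dimension one can fail to learn \cite{BEHW89,BD15,CFR26}. Our situation is the reverse: the class is regular, measurable ERMs learn it, and only an irregular ERM has low CMI. Learnability can also be independent of ZFC \cite{BHMSY19,BMM26}, and Hart \cite{Hart19} showed that the compression maps behind \cite{BHMSY19} cannot be Borel. Those results concern other learning models.

\paragraph{Techniques}
Gaps between measurable and unrestricted solutions on acyclic structures are a central theme of descriptive combinatorics \cite{KST99}. The use of cosets to build acyclic hypergraphs is due to Otto \cite{Otto12}; see also \cite{CO19}. Our graph is a profinite version of that idea, and our parity proof of chordality adapts the standard reason why Cayley graphs of free profinite groups behave like trees \cite{GR78}. To our knowledge, the marking rule of Section~\ref{sec:chordal} and its use for CMI are new. The upper bound in Theorem~\ref{thm:tradeoff} is the familiar cover built from a subsample, as in \cite{ABM19}.

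\paragraph{Limitations}
Properness is needed: boosting a measurable ERM gives an improper compression scheme of size $O(d\log n)$ on realizable data, and hence small CMI. Our bounds also do not apply to evaluated CMI, which is $O(d\log n)$ for every proper learner \cite{HDMR21}. Finally, the classes must be uncountable. If a countable subclass realizes all finite patterns, then enumerating it makes the ERM of Theorem~\ref{thm:sz} Borel. For finite classes, Section~\ref{sec:finite} gives a simpler, cryptographic counterpart in which running time takes the place of measurability.

\paragraph{Further Work}
We do not know whether every Borel class has a measurable ERM with CMI at most $f(d)\log n$ for some function $f$. Theorem~\ref{thm:erm} shows that $f$ would have to be at least exponential. Proper sample compression, recently studied by Chernikov \cite{Che26}, is a possible route.

\section{Preliminaries}\label{sec:prelim}

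We write $[n]=\{1,\dots,n\}$.

\subsection{Measurability}

\begin{lemma}[{\cite[Thms.~17.25, 18.1, 18.10, 21.10]{Kechris95}}]\label{lem:dst}
Let $X,Y$ be standard Borel spaces, and let $B\subseteq X\times Y$ be Borel, with sections $B_x$.
\begin{itemize}
\item[(i)] The map $(x,\nu)\mapsto\nu(B_x)$ is Borel, where $\nu$ ranges over probability measures on $Y$.
\item[(ii)] The set $\{x:B_x\ne\emptyset\}$ is universally measurable, and on it there is a universally measurable map $f$ with $f(x)\in B_x$.
\item[(iii)] If every $B_x$ is countable, then $\{x:B_x\ne\emptyset\}$ is Borel.
\end{itemize}
\end{lemma}

\subsection{Chordal Graphs}

Graphs may be infinite, but paths are finite. We write $N[y]$ for the set consisting of $y$ and its neighbors. A graph is \emph{chordal} if it has no induced cycle of length four or more. Finite chordal graphs have tree decompositions whose bags are cliques, and a centroid bag gives the following separator.

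\begin{lemma}[\cite{GRE84}]\label{lem:separator}
For every finite chordal graph $G$ and set $Y$ of vertices, there is a clique $F$ such that each component of $G-F$ contains at most $|Y|/2$ vertices of $Y$.
\end{lemma}

\section{A VC Class on Every Chordal Graph}\label{sec:chordal}

In this section $G$ is a chordal graph with no infinite clique. Each vertex $y$ has a \emph{type} $\theta(y)\in[k]$; adjacent vertices may have the same type. We associate with each clique $T$ a set $M_T$ of \emph{marked} vertices.

\subsection{Parents}

Let $G_T$ be $G$ together with a new vertex $*$ adjacent exactly to $T$. It is chordal, since the neighbors of $*$ form a clique. For a vertex $y\notin T$ of $G$, let $R_T(y)$ be the component of $*$ in $G_T-N[y]$. The \emph{parents} of $y$ are the vertices outside $R_T(y)$ that have a neighbor in it. We denote this set by $P_T(y)$. Equivalently, $u$ is a parent of $y$ if it is adjacent to $y$ and there is a path from $u$ to $*$ whose other vertices avoid $N[y]$. We omit the subscript $T$ when it is clear.

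\begin{lemma}\label{lem:parents}
Let $y,y'\notin T$.
\begin{itemize}
\item[(i)] $P(y)$ is a clique, and it contains every neighbor of $y$ in $T$.
\item[(ii)] If $y'\in P(y)$, then $R(y')\subsetneq R(y)$.
\item[(iii)] If $y,y'$ are adjacent and neither is a parent of the other, then $P(y)=P(y')$.
\item[(iv)] There is no infinite sequence $y_0,y_1,\dots$ outside $T$ with $y_{a+1}\in P(y_a)$ for all $a$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Suppose two parents are nonadjacent. Join them by a shortest path with interior in $R(y)$. Adding $y$ gives an induced cycle of length at least four. The second assertion holds because $*\in R(y)$.

(ii) By (i), $P(y)\subseteq N[y']$. So the connected set $R(y')$ contains $*$ and avoids $P(y)$, and therefore lies in $R(y)$. The inclusion is strict because $y'$ has a neighbor in $R(y)$.

(iii) The vertex $y'$ is outside $R(y)$ and has no neighbor in it. Thus $R(y)$ avoids $N[y']$, and $R(y)\subseteq R(y')$. By symmetry the two sets are equal, and so are the sets of parents.

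(iv) Suppose there is such a sequence, and write $R_a=R(y_a)$ and $P_a=P(y_a)$. The sets $R_a$ decrease. If $v\in P_a\cap P_c$ and $a<b<c$, then $v\notin R_b$ and $v$ has a neighbor in $R_c\subseteq R_b$, so $v\in P_b$. Hence a vertex in infinitely many $P_a$ is in all but finitely many. The set $P_\infty$ of such vertices is a clique, so it is finite, and $P_\infty\subseteq P_a$ for some $a$.

Take a path from $y_{a+1}$ to $*$ whose other vertices lie in $R_a$. For $b>a$, the vertex $y_{a+1}$ is neither in $R_b$ nor adjacent to it. So $y_{a+1}\notin P_\infty$, and the whole path avoids $P_\infty$. For every $b>a$ the path starts outside $R_b$ and ends inside it, so it meets $P_b$. Since the path is finite, one of its vertices is in $P_\infty$, a contradiction.
\end{proof}

Give the vertices of $T$ \emph{height} zero, and every other vertex height one more than the largest height of a parent (or height one if it has none). Heights are well defined and finite by (i) and (iv).

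\subsection{The Marking Rule}

\begin{definition}\label{def:mark}
Define $M_T$ by recursion on height. No vertex of $T$ is marked. A vertex $y\notin T$ is marked if and only if either
\begin{itemize}
\item[(a)] it has a marked parent of type $\theta(y)$, or
\item[(b)] it has no marked parent, and $\theta(y)$ is the least positive integer that is not the type of a parent.
\end{itemize}
\end{definition}

The \emph{state} $\tau_T(C)\in[k+1]$ of a clique $C$ is the type of its marked vertices, if there are any. Otherwise it is the least positive integer that is not a type in $C$.

\begin{lemma}\label{lem:state}
States are well defined. A vertex $u$ of a clique $C$ is marked if and only if $\theta(u)=\tau_T(C)$. A vertex $y\notin T$ is marked if and only if $\theta(y)=\tau_T(P_T(y))$.
\end{lemma}
\begin{proof}
Call an edge \emph{good} if, whenever one end is marked, the other end is marked exactly when it has the same type. If all edges within $C$ are good, then $\tau_T(C)$ is well defined and the first equivalence holds for $C$. If all edges within $P(y)$ are good, then the second holds for $y$, by Definition~\ref{def:mark}.

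We show that every edge is good, by induction on the larger height of its ends. Edges within $T$ are good. By Lemma~\ref{lem:parents}, any other edge can be written as $yy'$ with $y\notin T$, where either $y'\in P(y)$, or $y'\notin T$ and $P(y')=P(y)$. The edges within $P(y)$ are good by induction. In both cases, each of $y,y'$ is marked exactly when its type is $\tau_T(P(y))$. So the edge is good.
\end{proof}

\subsection{VC Dimension}

\begin{theorem}\label{thm:vc}
The family $\{M_T:T\text{ is a clique of }G\}$ has VC dimension at most $2\log_2(3k+3)$.
\end{theorem}

The proof rests on the following lemma. Behind a separating clique, the parents of a vertex can depend on $T$ in many ways, but the marks depend on $T$ only through the marks on that clique.

\begin{lemma}\label{lem:markov}
Let $F$ be a clique, $C$ a component of $G-F$, and $T$ a clique disjoint from $C$. Then $y\in C$ belongs to $M_T$ if and only if $\theta(y)=\tau_T(P_F(y))$. Consequently, among such $T$, the set $M_T\cap F$ determines $M_T\cap C$.
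\end{lemma}
\begin{proof}
First, $P_T(y)\subseteq P_F(y)$ for all $y\in C$. Indeed, a vertex $u\in P_T(y)$ is adjacent to $y$, so it lies in $F\cup C$. If $u\in F$, use Lemma~\ref{lem:parents}(i). If $u\in C$, a path witnessing $u\in P_T(y)$ must leave $C$ through $F$, and its initial part witnesses $u\in P_F(y)$.

Next, let $u\in P_F(y)\setminus P_T(y)$. Then $u\notin T$ by Lemma~\ref{lem:parents}(i). We claim that $y\notin P_T(u)$. If $u\in C$, then $P_T(u)\subseteq P_F(u)$, and $y\notin P_F(u)$ by Lemma~\ref{lem:parents}(ii). If $u\in F$, then $F\subseteq N[u]$, so a path from $y$ whose other vertices avoid $N[u]$ stays in $C$ and cannot reach $T$. This proves the claim. Lemma~\ref{lem:parents}(iii) now gives $P_T(u)=P_T(y)$.

Let $t=\tau_T(P_T(y))$. By the previous paragraph and Lemma~\ref{lem:state}, a vertex of $P_F(y)$ is in $M_T$ exactly when its type is $t$. If type $t$ occurs in $P_F(y)$, this gives $\tau_T(P_F(y))=t$. Otherwise nothing in $P_F(y)$ is marked. In that case $t$ is the least type missing from $P_T(y)$, and it is also missing from the larger set $P_F(y)$. Again $\tau_T(P_F(y))=t$. The first assertion follows from Lemma~\ref{lem:state}.

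Since $P_F(y)\subseteq F\cup C$, the second assertion follows by induction on the height of $y$ relative to $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Suppose a set $Y$ of size $m$ is shattered, and fix $2^m$ cliques that witness this. We may assume $m\ge4$.

We may also assume that $G$ is finite. For each witnessing clique $T$, keep $T$, the finite set consisting of $Y$ and its iterated parents, and one witnessing path for each parent of each vertex in this set. Pass to the subgraph induced by all kept vertices. Deleting vertices creates no new parents, and the relevant old parents retain their witnesses. So the marks on $Y$ are unchanged.

Take $F$ from Lemma~\ref{lem:separator}. Let $C_1,C_2,\dots$ be the components of $G-F$ that meet $Y$, and put $m_a=|Y\cap C_a|\le m/2$. By Lemma~\ref{lem:state}, $M_T\cap F$ has at most $k+1$ values. A clique $T$ meets at most one component of $G-F$. By Lemma~\ref{lem:markov}, $M_T\cap F$ determines the marks in all the others. Therefore
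\[
2^m\le(k+1)\Big(1+\sum_a2^{m_a}\Big)\le(k+1)\big(1+2\cdot2^{m/2}\big)\le3(k+1)2^{m/2}.
\]
The middle inequality uses $2^x/x\le2^{m/2}/(m/2)$ for integers $1\le x\le m/2$.
\end{proof}

\subsection{Exposed Vertices}

For cliques $Q$ and $T$, say that $u\in Q$ is \emph{exposed} by $T$ if $G_T$ has a path from $u$ to $*$ containing no other vertex of $Q$. Let $E(Q,T)$ be the set of exposed vertices.

\begin{lemma}\label{lem:accurate}
Let $Q$ be a maximal clique containing all $k$ types. If some type does not occur in $E(Q,T)$, then there is $t\in[k]$ such that $M_T$ contains every vertex of $Q$ of type $t$.
\end{lemma}
\begin{proof}
We have $Q\not\subseteq T$, as otherwise $E(Q,T)=Q$. Choose $y\in Q\setminus T$ with $R(y)$ maximal under inclusion. By Lemma~\ref{lem:parents}, each $y'\in Q$ either belongs to $P(y)$, or lies outside $T$ and has $P(y')=P(y)$. In both cases $P(y)\subseteq N[y']$. Thus $Q\cup P(y)$ is a clique, and so $P(y)\subseteq Q$.

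Since $R(y)$ is disjoint from $Q$, we get $P(y)\subseteq E(Q,T)$. So $P(y)$ misses a type, and $t=\tau_T(P(y))$ lies in $[k]$. By Lemma~\ref{lem:state}, in both of the cases above $y'$ is marked if it has type $t$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $Q=B\cup\{u\}$ and $Q'=B\cup\{u'\}$ be distinct maximal cliques. No clique $T$ satisfies both $u\in E(Q,T)$ and $u'\in E(Q',T)$.
\end{lemma}
\begin{proof}
Otherwise $u$ and $u'$ are connected in $G_T-B$. Take a shortest path between them. It avoids $*$, whose neighbors form a clique. By maximality $u$ and $u'$ are nonadjacent, so the second vertex $v$ of the path is not $u'$.

Each $b\in B$ is adjacent to both ends of the path. The first vertex after $u$ that is adjacent to $b$ must be $v$, or we would have an induced cycle of length at least four. Hence $Q\cup\{v\}$ is a clique, contradicting maximality.
\end{proof}

\section{A Chordal Graph with a Random Clique}\label{sec:group}

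\subsection{The Coset Graph}

Fix $L\ge2$, and let $\Phi$ be the free group on $g_1,\dots,g_L$. Put $\Phi_0=\Phi$, and let $\Phi_{j+1}$ be the subgroup generated by the squares of elements of $\Phi_j$. By induction, $\Phi_j$ is normal, of finite index, and finitely generated. Let $\Gamma_j=\Phi/\Phi_j$, and let $\Omega_L$ be the inverse limit of these finite groups. This is the free pro-$2$ group. It is compact and metrizable, and its Haar probability measure is invariant under right multiplication.

For $c\in[L]$, let $K_c$ be the closure in $\Omega_L$ of the subgroup generated by $\{g_i:i\ne c\}$. The graph $G_L$ has one vertex of \emph{color} $c$ for each left coset $\omega K_c$. Two distinct vertices are adjacent if their cosets intersect. Adjacent vertices have different colors, so
\[Q(\omega)=\{\omega K_1,\dots,\omega K_L\}\]
is a maximal clique for every $\omega\in\Omega_L$.

\begin{lemma}\label{lem:shift}
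For each $c$ and $\omega$, the cliques $Q(\omega g_c^a)$, $a=0,1,2,\dots$, are distinct and share all their vertices of colors other than $c$.
\end{lemma}
\begin{proof}
The second assertion holds because $g_c\in K_i$ for $i\ne c$. For the first, consider the homomorphism $\Phi\to\mathbb Z/2^j\mathbb Z$ that sums the exponents of $g_c$. It vanishes on $\Phi_j$, so it defines a continuous homomorphism on $\Omega_L$. This vanishes on $K_c$ and sends $g_c^a$ to $a$. As $j$ is arbitrary, $g_c^a\notin K_c$ for $a\ne0$.
\end{proof}

\begin{lemma}\label{lem:ischordal}
The graph $G_L$ is chordal.
\end{lemma}
\begin{proof}
Consider the Cayley graph of $\Gamma_j$, with one edge from $\gamma$ to $\gamma g_i$ for each pair $(\gamma,i)$. A word in the generators and their inverses traces a walk from any fixed starting vertex, and this walk is closed if the word lies in $\Phi_j$. The parity of the number of traversals of a given edge defines a homomorphism $\Phi_j\to\mathbb Z/2\mathbb Z$. It vanishes on squares. Hence a word in $\Phi_{j+1}$ traverses every edge an even number of times.

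Suppose $V_1,\dots,V_p$ is an induced cycle with $p\ge4$, where indices are taken modulo $p$ and $V_a$ has color $c_a$. Nonconsecutive cosets are disjoint compact sets, so their images in $\Gamma_j$ are disjoint for large $j$. Fix such a $j$, and denote images in $\Gamma_j$ by bars.

Choose $u_a\in V_{a-1}\cap V_a$. Then $u_a^{-1}u_{a+1}\in K_{c_a}$, so some word $\pi_a$ not involving $g_{c_a}$ has the same image in $\Gamma_{j+1}$ as $u_a^{-1}u_{a+1}$. It follows that $\pi_1\cdots\pi_p\in\Phi_{j+1}$. Read this word from $\bar u_1$ in the Cayley graph of $\Gamma_j$. The piece $\pi_a$ walks from $\bar u_a$ to $\bar u_{a+1}$ inside $\bar V_a$.

The walk $\pi_2$ starts in $\bar V_1$ and ends in $\bar V_3$, which is disjoint from $\bar V_1$. So there is an edge $e$ with exactly one end in $\bar V_1$ that $\pi_2$ traverses an odd number of times. Some other piece $\pi_a$ must also traverse $e$. Both ends of $e$ then lie in $\bar V_2\cap\bar V_a$, so $a\in\{1,3\}$. If $a=1$, both ends are in $\bar V_1$. If $a=3$, neither is. Either case contradicts the choice of $e$.
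\end{proof}

\subsection{The Hypothesis Class}

Fix $k$. Let $G$ be the disjoint union of the graphs $G_L$ for $L\ge2$, let $V$ be its vertex set, and let $\Omega$ be the disjoint union of the $\Omega_L$. Give a vertex of color $c$ the type in $[k]$ that is congruent to $c$ modulo $k$. Section~\ref{sec:chordal} applies to $G$.

\begin{definition}
For $w\in\Omega$, let $f_w:V\sqcup\Omega\to\{0,1\}$ be the indicator function of $M_{Q(w)}\sqcup\{w\}$. The class $\HH_{k,r}$ has domain $\X=[r]\times(V\sqcup\Omega)$, parameter space $\W=\Omega^r$, and hypotheses $h_w(b,x)=f_{w_b}(x)$.
\end{definition}

\begin{lemma}\label{lem:borel}
$\HH_{k,r}$ is a Borel class of VC dimension at most $2r\log_2(3k+3)$. Moreover, for each $L$ and $c$, the set $\{(\omega,w)\in\Omega_L\times\Omega:\omega K_c\in E(Q(\omega),Q(w))\}$ is Borel.
\end{lemma}
\begin{proof}
Each point of $\Omega$ is labelled $1$ by exactly one $f_w$. So distinct parameters give distinct functions, and any set of two or more points shattered by the $f_w$ lies in $V$. Applying Theorem~\ref{thm:vc} in each of the $r$ copies bounds the VC dimension.

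With the quotient topology on each $\Omega_L/K_c$, both $V$ and $\Omega$ are countable disjoint unions of compact metrizable spaces. The relations $v\in N[y]$ and $v\in Q(w)$ are closed, as is adjacency. Thus these relations and their complements are $\sigma$-compact. This property is preserved by finite intersections, countable unions, and projections. Both exposure and the relation ``$y\notin Q(w)$ and $u\in P_{Q(w)}(y)$'' assert the existence of a finite walk subject to these relations. So both are $\sigma$-compact, and hence Borel.

Define $M^0=\emptyset\subseteq\Omega\times V$. Let $M^{s+1}$ consist of the pairs $(w,y)$ with $y\notin Q(w)$ that satisfy (a) or (b) of Definition~\ref{def:mark}, where a parent $u$ counts as marked if $(w,u)\in M^s$. These conditions quantify only over the finitely many parents of $y$. So every $M^s$ is Borel by Lemma~\ref{lem:dst}(iii). Once $s$ is at least the height of $y$, we have $(w,y)\in M^s$ exactly when $y\in M_{Q(w)}$. Hence $f_w(y)$ is a pointwise limit of Borel functions of $(w,y)$.
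\end{proof}

We remark that it makes no difference if a learner presents its output as a predictor. If the prediction is a Borel function of the sample, seed, and test point, then its values on $[r]\times\Omega$ show that the parameter has a Borel graph, and so is a Borel function of the sample and seed.

\section{Measurability Implies Large CMI}\label{sec:lower}

\subsection{The Lower Bound}

Fix a measurable proper learner $A$ for $\HH_{k,r}$ on $n$ examples. Let $L$ be a multiple of $k$ with $L\ge2nk$. An \emph{index} is a pair $e=(b,c)\in[r]\times[L]$. For $\omega\in\Omega_L^r$, define the examples
\[z_e(\omega)=\big((b,\omega_bK_c),\,0\big).\]
These $rL$ examples are distinct, and $h_\omega$ labels all of them correctly. They fall into $rk$ \emph{groups} of size $L/k$, according to $b$ and the type. For a tuple $J$ of indices, $z_J(\omega)$ is the corresponding sample. For $w\in\W$, put
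\[\mathcal E(\omega,w)=\{(b,c):\omega_bK_c\in E(Q(\omega_b),Q(w_b))\}.\]

The next lemma is the only place where the measurability of $A$ is used.

\begin{lemma}\label{lem:seen}
For Haar-almost every $\omega\in\Omega_L^r$, the following holds for all $n$-tuples $J$ of indices. With probability one, every index in $\mathcal E(\omega,A(z_J(\omega)))$ occurs in $J$.
\end{lemma}
\begin{proof}
Fix $J$ and an index $e=(b,c)$ that does not occur in $J$. There are finitely many such pairs. Define
\[p(\omega)=\Pr\big[e\in\mathcal E(\omega,A(z_J(\omega)))\big].\]
This function is universally measurable by Lemmas~\ref{lem:borel} and~\ref{lem:dst}(i).

Let $\sigma$ multiply $\omega_b$ on the right by $g_c$ and leave the other coordinates fixed. By Lemma~\ref{lem:shift}, $z_J(\sigma^a\omega)=z_J(\omega)$ for all $a\ge0$. So the learner has the same output distribution at all these points. By Lemmas~\ref{lem:shift} and~\ref{lem:unique}, the sets $\{w:e\in\mathcal E(\sigma^a\omega,w)\}$ are pairwise disjoint. Therefore
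\begin{equation}\label{eq:vitali}
\sum_{a=0}^\infty p(\sigma^a\omega)\le1\qquad\text{for every }\omega.
\end{equation}
Since $\sigma$ preserves Haar measure, all terms have the same integral. That integral must be zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The VC bound is Lemma~\ref{lem:borel}. Fix $\omega$ as in Lemma~\ref{lem:seen}.

Let $\sz$ be any supersample of $2n$ distinct examples of the form $z_e(\omega)$, and let $W=A(\sz_S)$. With probability one, each index in $\mathcal E(\omega,W)$ names an example selected by $S$. These examples lie in different rows. So $W$ determines $|\mathcal E(\omega,W)|$ coordinates of $S$, and
\begin{equation}\label{eq:info}
I(W;S)=n\log2-H(S\mid W)\ge\E\big[|\mathcal E(\omega,W)|\big]\log2.
\end{equation}

Let $\beta(w)$ be the number of $b\in[r]$ for which $E(Q(\omega_b),Q(w_b))$ misses a type. Then
\begin{equation}\label{eq:count}
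|\mathcal E(\omega,w)|\ge k\,(r-\beta(w)).
\end{equation}
By Lemma~\ref{lem:accurate}, $h_w$ errs on every example in at least $\beta(w)$ groups.

(i) Assign the $n$ rows to the $rk$ groups so that each group receives at least $\lfloor n/(rk)\rfloor\ge n/(2rk)$ rows. Fill each row with two unused examples from its group. This is possible because $L/k\ge2n$. Every $\sz_s$ is realizable, and $\ell(w,\sz_s)\ge\beta(w)/(2rk)$. Hence $\E[\beta(W)]\le2\alpha rk$, and \eqref{eq:info} and \eqref{eq:count} give the bound.

(ii) Let $\D$ be uniform on the $rL$ examples. Then $\ell(w,\D)\ge\beta(w)/(rk)$. For $W=A(\sZ_S)$, it follows that
\[\E\big[|\mathcal E(\omega,W)|\big]\ge(1-\alpha k)rk.\]
The supersample contains a repeated example with probability at most $2n^2/L$. Also $|\mathcal E(\omega,W)|\le n$ almost surely, by Lemma~\ref{lem:seen}. Averaging \eqref{eq:info} over the supersamples without repetitions gives
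\[\CMI_\D(A)\ge\big((1-\alpha k)rk-2n^3/L\big)\log2.\]
Now let $L\to\infty$.
\end{proof}

We remark that the coordinates of $S$ are revealed individually. So the same lower bounds hold for the smaller quantity $\sum_iI(W;S_i\mid\sZ)$.

\subsection{The Tradeoff Between Error and CMI}

\begin{lemma}\label{lem:upper}
Every Borel class of VC dimension at most $d$, where $d\ge1$, has a measurable ERM. For $0<\alpha\le1/4$, it also has a measurable proper learner with expected excess empirical loss at most $\alpha$ and CMI $O((d/\alpha)\log(1/\alpha))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dst}(ii), the realizable samples of size $m$ form a universally measurable set, and there is a universally measurable choice of a consistent hypothesis for each. On input $(x,y)\in\Z^n$, draw $J\in[n]^m$ uniformly. For each $v\in\{0,1\}^m$ such that $(x_J,v)$ is realizable, take the chosen hypothesis as a candidate. Output the candidate with least empirical loss, breaking ties lexicographically in $v$. This learner is measurable. Using $J=(1,\dots,n)$ instead gives an ERM.

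Given the supersample and $J$, the output $W$ is determined by $S_J$ and the winning $v$. As $J$ is independent of $S$, we have $I(W;S)\le I(W;S\mid J)\le2m\log2$.

Fix an empirical minimizer $h^*$. Some candidate agrees with $h^*$ on $x_J$. By the $\varepsilon$-net theorem \cite{BEHW89}, there is $m=O((d/\alpha)\log(1/\alpha))$ such that, with probability at least $1-\alpha/2$, every hypothesis agreeing with $h^*$ on $x_J$ differs from it on at most an $\alpha/2$ fraction of the sample. So the expected excess loss is at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The upper bound follows from Lemma~\ref{lem:upper} and $\CMI(A)\le n\log2$. For the lower bound, set
\[
k=\min\left\{n,\left\lfloor\frac1{4\alpha}\right\rfloor\right\},\qquad
r=\min\left\{\left\lfloor\frac nk\right\rfloor,\left\lfloor\frac d{3\log_2(1/\alpha)}\right\rfloor\right\}.
\]
Then $k,r\ge1$ and $2\log_2(3k+3)\le2\log_2(2/\alpha)\le3\log_2(1/\alpha)$. So $\HH_{k,r}$ has VC dimension at most $d$. Theorem~\ref{thm:main}(i) gives $\CMI(A)\ge\frac12rk\log2$, and
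\[rk\ge\min\left\{\frac n2,\ \frac d{48\,\alpha\log_2(1/\alpha)}\right\}.\qedhere\]
\end{proof}

\section{Extensions}

\subsection{Dropping the Axiom of Choice}

Here, as before, a randomized learner assigns a Borel probability measure on $\W$ to each sample. We now make no assumption on how this measure depends on the sample.

\begin{proof}[Proof of Theorem~\ref{thm:choice}]
Shelah \cite{Shelah84} proved that if ZF is consistent, then so is ZF${}+{}$DC together with the statement that every set of reals has the Baire property. The same then holds for subsets of any Polish space. We work in this theory. The construction of $\HH_{k,r}$ and the derivation of \eqref{eq:vitali} use no choice beyond DC.

Let $A$ be any proper learner, and define $p$ and $\sigma$ as in Lemma~\ref{lem:seen}. We claim that $B_q=\{\omega:p(\omega)>1/q\}$ is meager for every integer $q\ge1$. If not, it is comeager in a coset $U$ of an open normal subgroup of $\Omega_L^r$. This subgroup has finite index, so some power $\sigma^a$ with $a\ge1$ maps $U$ homeomorphically onto itself. By the Baire category theorem, there is $\omega\in U$ with $\sigma^{ia}\omega\in B_q$ for all $0\le i<q$. This contradicts \eqref{eq:vitali}.

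So the conclusion of Lemma~\ref{lem:seen} holds for a comeager set of $\omega$. The proof of Theorem~\ref{thm:main} needs only one such $\omega$, and therefore applies to every proper learner. Now take $n=k=200$ and $r=1$. The VC dimension is at most $18$, and every ERM has CMI $200\log2>138$. Since $18\log200+2<98$, Theorem~\ref{thm:sz} fails. The agnostic conjecture fails by Corollary~\ref{cor:exp}.
\end{proof}

\subsection{Finite Classes and Efficient Learners}\label{sec:finite}

Steinke and Zakynthinou observe that on a finite computer the lexicographic order can serve as the well-ordering. The resulting ERM need not be efficient, even when some ERM is. The next theorem shows that this cannot be repaired either. It adapts the use of signatures in hardness results for differential privacy \cite{DNRRV09,BZ16}. As usual for efficient proper learning, the learner must output a description in the given representation.

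\begin{theorem}
Assume one-way functions exist. There are finite classes $\mathcal C_\lambda$ of VC dimension at most $2$, with polynomial-time evaluation and a polynomial-time ERM, such that the following holds. Let $n=n(\lambda)\ge\lambda$ be a polynomial. Every randomized polynomial-time proper learner with expected empirical loss at most $\alpha$ on realizable samples satisfies
\[\CMI(A)\ge(1-2\alpha\lambda)\lambda\log2-o(1)\qquad\text{as }\lambda\to\infty.\]
In particular, for $n=\lambda$ every efficient ERM has CMI $n\log2-o(1)$.
\end{theorem}
\begin{proof}
Take a stateless signature scheme that is existentially unforgeable under chosen-message attack, with deterministic verification. Such schemes exist under our assumption \cite[Ch.~6]{Goldreich04}. Assume that keys and signatures have fixed polynomial lengths, at least $\lambda$.

A \emph{ticket} with key $v$ and type $t\in[\lambda]$ consists of $v$, a message $(t,j)$ with $j\in[2^\lambda]$, and a signature on this message that verifies under $v$. A \emph{short description} is a pair $(v,t)$. A \emph{long description} consists of a key $v$, one ticket of each type with that key, and an arbitrary $\lambda$-bit tag. The domain consists of all tickets and all long descriptions. The hypothesis of a description with key $v$ is $1$ on all tickets with other keys. A short description $(v,t)$ is also $1$ on all tickets of type $t$, and a long description is also $1$ on itself. All other values are $0$.

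A shattered set containing a long description has size one. Three shattered tickets must share a key, because of the pattern $000$. The pattern $110$ then forces the first two to share a type, so they always receive equal labels. Thus the VC dimension is at most $2$.

For $n<2^\lambda$, every labelling of the sample that the class can produce is produced by one of the following candidates: a short description with a key from the sample or with one fresh key; a long description in the sample; or, for each key with tickets of all types in the sample, one long description made from those tickets and a fresh tag. This gives an efficient ERM.

For the lower bound, generate a key $v$ and assign types $t_i$ to the $n$ rows as evenly as possible. Fill row $i$ with tickets on the messages $(t_i,2i-1)$ and $(t_i,2i)$, labelled $0$. Call this random supersample $\sZ$, and let $W=A(\sZ_S)$. Every selected sample is realizable. Any output other than a long description with key $v$ has empirical loss at least $1/(2\lambda)$, so such an output has probability at most $2\alpha\lambda$.

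Let $B$ indicate that $W$ contains a ticket with key $v$ on a message that was not selected. A forger can choose $S$, request signatures on the selected messages, and run $A$. So $\delta=\Pr[B=1]$ is negligible. When $B=0$ and $W$ is a long description with key $v$, its tickets determine $\lambda$ coordinates of $S$. Hence
\[
H(S\mid W,\sZ)\le H(B)+H(S\mid W,\sZ,B)\le H(B)+\big(n-\lambda(1-2\alpha\lambda-\delta)\big)\log2.
\]
The theorem follows, since $\CMI(A)\ge I(W;S\mid\sZ)$.
\end{proof}

\end{document}
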